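# The Price of Not Exploring in Qualitative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows how transitions compare under stochastic dominance can sometimes act optimally without exploring. We ask what such knowledge guarantees when the expert answers every comparison. Consider goal problems that terminate within $H$ steps and whose best policy fails with probability at most $\eta$. For fixed $H\ge2$ and $\eta\to0$, every agent that does not explore fails with probability at least $(H-1-o(1))\eta^{1/H}$ on one of them. A simple planner fails with probability at most $H\eta^{1/H}$ on all of them. If the goal can also be reached late, a probability of timely arrival arbitrarily close to 1 can fall to $(1+\ln H)/H$. These lower bounds survive $\frac12\log_3N$ samples, where $N$ is the number of state-action pairs. Conversely, given the same expert, known rewards and values in $[0,1]$, $O((H/\varepsilon)^{14}\log N)$ ordinary episodes give expected $H$-step loss at most $\varepsilon$ in every finite Markov Decision Process.

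## 1. Introduction

An expert who cannot supply the transition probabilities of a Markov Decision Process (MDP) can often compare them. A driving instructor may have no idea how likely a skid is, yet be certain that it is likelier on ice than on gravel. Epshteyn and DeJong (2006) built a framework on such statements. Their agent consults an oracle for stochastic dominance and computes a set of candidate policies. If the set is too large to be useful, it explores, and uses the oracle to carry what it observes to other states. Their experiments show that both steps can work well. They give no bound on the loss from not exploring, or on the amount of exploration that remains necessary.

Consider a driver who must choose one of many routes, each three steps long. The best route fails at most once in a million trips. The instructor will say, for any set of states and any two maneuvers, which maneuver is likelier to end in that set. We show that on some maps any method of choosing fails more than 1.9% of the time. We also give a method that fails less than 3% of the time on every map.

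In this paper we bound what any algorithm in this framework can achieve, by granting it an oracle that never lacks an answer. There are three results.

* For goal problems that terminate within $H$ steps and have optimal success probability at least $v$, an agent can guarantee
$$\Phi_H(v)=\bigl(1-(1-v)^{1/H}\bigr)^H$$
without exploring. For $H\ge96$ it cannot guarantee more than $\Phi_{\lfloor H/96\rfloor}(v)$. For fixed $H\ge2$ and $v\to1$, our upper and lower bounds on the failure probability are within a factor $H/(H-1)+o(1)$.
* If late arrival is possible, as in the Myopic MDPs of Epshteyn and DeJong, no such agent guarantees timely arrival with probability above $(1+\ln H)/H$, however close $v<1$ is to 1.
* These lower bounds persist with a small logarithmic number of samples, but a larger logarithmic number removes them. With known rewards, values in $[0,1]$, and fixed $H\ge2$ and $\varepsilon<1/4$, expected loss $\varepsilon$ takes $\Theta(\log N)$ episodes in the worst case. No simulator is needed, and the dynamics are arbitrary.

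Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the lower bounds and the planner. Section 5 treats agents that explore, and Section 6 concludes.

## 2. Related Work

Theorem 4.2 of Epshteyn and DeJong (2006) states that their candidate set contains the optimal policy of every consistent MDP. We ask instead how good the policy that is finally executed can be. This is the analogue for MDPs of distortion in voting (Procaccia & Rosenschein, 2006). Loss bounds such as those of Mastin and Jaillet (2012) require numerical estimates of the probabilities. We know of no published bounds for the dominance oracle.

Possibilistic MDPs (Sabbadin, 1999; Ben Amor et al., 2019) replace expectation by max-min criteria. Our planner optimizes a criterion of this kind, an iterated Sugeno (1974) integral, by a peeling procedure like that of Matula and Beck (1983). Possibilistic planning assumes one scale on which all degrees can be compared, whereas our oracle compares two transitions only on a common event. We show that this suffices, and that the resulting policy has nearly the best possible guarantee on the *true* probability of success.

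Without prior knowledge, the number of episodes needed is at least linear in $N$ (Domingues et al., 2021). Several kinds of order have been used to reduce exploration. Zhuo et al. (2026) assume a known order on actions in a special class of MDPs, and their bounds remain polynomial in the number of actions. Zhang et al. (2025) assume an order on policies under which the data of one policy suffice to evaluate another. In supervised learning, comparisons greatly reduce the number of labels needed (Kane et al., 2017; Xu et al., 2020). There the learner may label any point of its pool, whereas our agent must first learn to reach a state.

Section 5 uses several standard tools: confidence bands for monotone functions (Yang & Barber, 2019), the influence of a voter on a majority (O'Donnell, 2014), the decomposition of loss into Bellman errors (Jiang et al., 2017), and optimistic exponential weights (Zhang, 2022). The new step is Lemma 5.2, which transfers estimates between different events by asking the oracle about majority votes of those events.

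## 3. Preliminaries

An MDP has a finite state set $S$, a start state $s_0$, and a set $I$ of $N\ge2$ *transitions* $i=[s,a]$, at least one for each state. An *event* is a set $X\subseteq S$, and $P(X|i)$ is the probability that $i$ leads into $X$. An *episode* consists of $H$ steps from $s_0$. It earns a known reward $R(i)\ge0$ for each transition and a known reward $R_H(s)\ge0$ for its last state. We write $J(\pi)$ for the expected total under policy $\pi$, and $V^*_h(s)$ for the optimal value from $s$ after $h$ steps. We assume $V_h^*\le1$ for all $h$.

A state is *terminal* if its only action returns to it surely. In a *goal problem*, $R=0$ and $R_H$ is the indicator of a set of terminal states, the goals. The start is not terminal, and we call $J(\pi)$ the success probability. The problem has *depth $H$* if every trajectory, from any state, is in a terminal state after $H$ steps.

A Myopic MDP ranks policies lexicographically by their expected rewards at successive times. In all our lower bound examples, no goal can be reached before step $H$. If a unit reward is paid on arrival, $J(\pi)$ is therefore the leading component of the myopic value.

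**Definition 3.1.** The *complete oracle* takes an event $X$ and transitions $i,j$, and returns the sign of $P(X|i)-P(X|j)$. We write $i\preceq_X j$ if $P(X|i)\le P(X|j)$. Two MDPs are *indistinguishable* if they have the same states, start, actions, rewards, sets of possible successors and complete oracle.

This is the strongest form of the domain oracle of Epshteyn and DeJong. Dominance with respect to an order is a conjunction of comparisons on upper sets, so the complete oracle determines every dominance relation. Conversely, dominance for the order with two tied classes, $X$ above $S\setminus X$, is the comparison on $X$. Their oracle may also abstain for lack of knowledge. Our lower bounds hold even if it never does, and our upper bounds assume that it never does.

An agent is given $H$ and everything listed in Definition 3.1. It may randomize, and may use any amount of computation and any number of oracle calls. It *guarantees* $u$ on a class of goal problems if the policy it returns has expected success probability at least $u$ on each member.

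**Definition 3.2.** An agent is *frugal* if it draws at most $\frac12\log_3N$ samples. A sample is a successor of any transition the agent chooses, and the choices may be adaptive.

In particular, an agent that does not explore is frugal.

## 4. Qualitative MDP

Our examples hide one good route among many bad ones.

**Lemma 4.1.** *Let $M_1,\dots,M_n$ be indistinguishable goal problems in which every transition has at most three successors, and the only decision is the first, among $n$ routes. Suppose that in $M_j$ every route other than $j$ succeeds with probability at most $u$. Then an agent that draws at most $t$ samples has expected success probability at most $u+3^t/n$ on some $M_j$.*

*Proof.* Fix the random choices of the agent and of the policy it returns. The oracle's answers do not depend on $j$, so the agent is one decision tree with at most $3^t$ leaves. It can therefore choose at most $3^t$ different routes. For uniformly random $j$, it chooses route $j$ with probability at most $3^t/n$. Now average over the random choices. ∎

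A *two-coin program* is a complete binary tree of depth $H$. At each internal node it tosses one of two coins, the $r$-coin or the $q$-coin, and moves to the corresponding child. Each leaf is marked success or failure. Let $F(r,q)$ be the probability of success when the coins show heads with probabilities $r$ and $q$.

**Lemma 4.2.** *Fix a two-coin program and $0<\theta<1/2$. Let $\{r,r'\}=\{0,\theta\}$ and $\{q,q'\}=\{\theta,1/2\}$, and let $v<F(r,q)$. If a frugal agent guarantees $u$ on the goal problems of depth $H$ with optimal success probability at least $v$, then*
$$u\le\max\{F(r',q),\,F(r,q')\}.$$

*Proof.* Take $n$ copies of the tree and merge their roots into $s_0$, where action $k$ performs the first toss of copy $k$. The leaves are terminal, and those marked success are the goals. Thus $N\le n2^{H+1}$. For a small $\kappa\in(0,1)$, let $M_j$ give copy $k$ the biases
$$r_k=r'+(r-r')\Bigl((1-\kappa)\mathbf 1[k\ge j]+\frac{\kappa k}{n+1}\Bigr),$$
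$$q_k=q+(q'-q)\Bigl((1-\kappa)\mathbf 1[k> j]+\frac{\kappa k}{n+1}\Bigr). \tag{1}$$

Both large brackets lie in $(0,1)$ and increase strictly with $k$. Hence every $r_k$ lies in $(0,\theta)$ and every $q_k$ lies in $(\theta,1/2)$. Each sequence is strictly monotone, in a direction that does not depend on $j$. So the order of all the numbers
$$0,\quad r_k,\quad q_k,\quad 1-q_k,\quad 1-r_k,\quad 1\qquad(1\le k\le n)$$
does not depend on $j$. Every $P(X|i)$ is an entry of this list, and $X$ and $i$ alone determine which entry. The $M_j$ are therefore indistinguishable.

The biases of copy $k$ are within $\kappa$ of $(r',q)$ if $k<j$, of $(r,q)$ if $k=j$, and of $(r,q')$ if $k>j$. Changing the biases by at most $\kappa$ changes $F$ by at most $H\kappa$. For small $\kappa$, each $M_j$ thus has optimum at least $v$, and Lemma 4.1 gives
$$u\le\max\{F(r',q),F(r,q')\}+H\kappa+\sqrt N/n.$$
Let $n\to\infty$ and then $\kappa\to0$. ∎

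These examples need only one source of noise, as in the experiments of Epshteyn and DeJong. Give the $2n$ coins fixed thresholds in $(0,1)$, in the common order of their biases, and let heads mean that a random force falls below the threshold. Each $M_j$ then arises from a strictly positive, piecewise constant density for the force.

**Theorem 4.3.** *Let $H\ge2$ and $0<v<1$. Suppose a frugal agent guarantees $u$ on the goal problems of depth $H$ with optimal success probability at least $v$.*

*(a) If $\theta=(1-v)^{1/H}<1/2$, then*
$$1-u\ \ge\ \min\bigl\{2^{-H},\ (1-\theta)\bigl(1-(1-\theta)^{H-1}\bigr)\bigr\}.$$
*For fixed $H$ and $\eta=1-v\to0$, the right side is $(H-1-o(1))\eta^{1/H}$.*

*(b) If $v<2^{-H}$, then $u\le(2^{H-1}v)^H$.*

*(c) If $H\ge96$, then $u\le\Phi_{\lfloor H/96\rfloor}(v)$.*

*Proof.* (a) Toss the $q$-coin until it shows tails, and the $r$-coin for the remaining steps. The program fails if all $H$ tosses are $q$-heads, or if any $r$-toss is heads. For $0<\theta'<\theta$,
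$$F(0,\theta')=1-\theta'^H>v,\qquad 1-F(0,\tfrac12)=2^{-H},$$
$$1-F(\theta',\theta')\ge(1-\theta')\bigl(1-(1-\theta')^{H-1}\bigr).$$
The last bound counts only runs whose first toss is tails. Apply Lemma 4.2 with $(r,q)=(0,\theta')$ and let $\theta'\to\theta$.

(b) Toss the $r$-coin once and the $q$-coin $H-1$ times, and require all heads. For $2^{H-1}v<\theta<1/2$ we have $F(\theta,\frac12)>v$, $F(0,\frac12)=0$ and $F(\theta,\theta)=\theta^H$. Apply Lemma 4.2 and let $\theta\to2^{H-1}v$.

(c) Put $L=\lfloor H/96\rfloor$ and $p=1-(1-v)^{1/L}$, so that $\Phi_L(v)=p^L$. Put $x=\min\{p,1-p\}$ and $\theta=x/16$. Toss the $r$-coin $64L$ times and the $q$-coin $32L$ times, and ignore any further tosses. Let $E_r$ be the event of at least one $r$-head, and $E_q$ the event of at least $8L$ $q$-heads. These events are independent, and satisfy three bounds.

* At $r=\theta$, $\Pr(\text{not }E_r)\le e^{-4xL}\le(1-x)^{2L}$, because $x\le1/2$.
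* At $q=\theta$, $\Pr(E_q)\le2^{32L}\theta^{8L}=x^{8L}$.
* At $q=1/2$, $\Pr(\text{not }E_q)\le e^{-4L}$, by Hoeffding's inequality.

If $p\ge1/2$, let success mean that neither event occurs. Then $F(0,\theta)\ge1-x^{8L}>1-x^L=v$, while $F(\theta,\theta)\le p^{2L}$ and $F(0,\frac12)\le e^{-4L}\le p^L$.

If $p<1/2$, let success mean that both occur. Put $y=1-v=(1-p)^L$. Since $y>2^{-L}$, we have $e^{-4L}\le y/2$. Hence
$$F(\theta,\tfrac12)\ge(1-y^2)(1-y/2)>1-y=v,$$
while $F(0,\frac12)=0$ and $F(\theta,\theta)\le p^{8L}$.

In both cases Lemma 4.2 gives $u\le p^L$. ∎

Under the myopic criterion a late arrival only breaks ties. The same state can then be good at one time and bad at another, which permits a much larger loss as $v\to1$.

**Theorem 4.4.** *Let $H\ge2$ and $v<1$. Consider the goal problems, of any depth, in which no goal can be reached before step $H$ and some policy reaches one at step $H$ with probability at least $v$. No frugal agent guarantees more than $(1+\ln H)/H$ on this class.*

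*Proof.* Let $c=(\ln H)/H$. There is one goal, a terminal state *dead*, and a state $z$ from which a deterministic path reaches the goal in $H-1$ steps. Route $k$ has states $(k,1),\dots,(k,H-1)$, and $(k,H)$ denotes the goal.

Action $k$ at $s_0$ leads to $z$ with probability $c$, to *dead* with probability $r_k$, and otherwise to $(k,1)$. State $(k,h)$ leads to $z$ with probability $q_k$, and otherwise to $(k,h+1)$. A visit to $z$ after the first step makes the agent late, so route $k$ succeeds with probability
$$c+(1-c-r_k)(1-q_k)^{H-1}.$$

Define $M_j$ by (1), with $r'=1-c$, $r=0$, $q=0$ and $q'=c$. As $\kappa\to0$, the success probability tends to $c$ for $k<j$, to 1 for $k=j$, and to $c+(1-c)^H\le(1+\ln H)/H$ for $k>j$. The convergence is uniform in $n$.

We check that the $M_j$ are indistinguishable. By taking complements, it suffices to consider events $X$ containing $z$. A deterministic transition gives $X$ probability 0 or 1, and the transition from $(k,h)$ gives $q_k$ or 1. Action $k$ gives $c+r_k$ or 1 if $X$ contains *dead*, and $c$ or $1-r_k$ if it does not. In every $M_j$,
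$$0<q_1<\dots<q_n<c,$$
$$c<c+r_n<\dots<c+r_1<1,\qquad c<1-r_1<\dots<1-r_n<1.$$
No event compares a number $c+r_k$ with a number $1-r_l$, so these inequalities fix every answer of the oracle. Finally $N=nH+H+1$. Apply Lemma 4.1, and let $n\to\infty$ and $\kappa\to0$. ∎

In these examples every route is the unique optimum of some consistent MDP. A candidate set containing all possibly optimal policies must therefore keep every route, and no rule for choosing from it can avoid the loss.

We now show that Theorem 4.3 is nearly tight. The planner in Figure 1 grows a set $B$ of states to avoid, and remembers the policy whose worst one-step risk was smallest. Every comparison in a pass concerns the single event $B$, so the oracle can make it.

```
BOTTLENECK PLANNING
1. B ← the terminal states that are not goals
2. while s0 ∉ B
3.    for each nonterminal s ∉ B: π(s) ← an action a minimizing P(B|s,a)
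4.    ŝ ← a nonterminal s ∉ B maximizing P(B|s,π(s));  i ← [ŝ,π(ŝ)]
5.    if this is the first pass or P(B|i) ≤ P(B|i*): i* ← i;  π* ← π
6.    B ← B ∪ {ŝ}
7. return π*, extended arbitrarily to the other states
```
*Figure 1. Bottleneck Planning Algorithm*

Let $B_t,\hat s_t,i_t$ be the values at line 5 of pass $t$, and put $x_t=P(B_t|i_t)$. The oracle cannot directly compare two of these numbers, since they concern different events. The next lemma shows that line 5 compares them all the same.

**Lemma 4.5.** *In a goal problem of depth $H$, the returned policy comes from a pass that minimizes $x_t$.*

*Proof.* Let $d(s)$ be the largest possible number of steps from $s$ to a terminal state. It decreases strictly along every move from a nonterminal state. Suppose line 5 makes an update in pass $t$, and none strictly between $t$ and a later pass $t'$. We claim that all states added in passes $t,\dots,t'-1$ have $d\ge d(\hat s_t)$. The claim implies
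$$P(B_{t'}|s,a)=P(B_t|s,a)\quad\text{whenever }d(s)\le d(\hat s_t). \tag{2}$$

The claim holds for $t'=t+1$. Suppose it holds for $t'$, and that $d(\hat s_{t'})<d(\hat s_t)$. By (2) and the choice of $\hat s_t$,
$$x_{t'}=\min_aP(B_t|\hat s_{t'},a)\le x_t=P(B_{t'}|i_t),$$
so pass $t'$ makes an update. If it makes none, the claim therefore extends to $t'+1$.

By (2), the test in pass $t'$ is exactly $x_{t'}\le x_t$. So line 5 maintains a running minimum. ∎

**Theorem 4.6.** *On a goal problem of depth $H$ with optimal success probability at least $v$, Bottleneck Planning uses $O(N|S|)$ calls to the complete oracle and no samples. Its policy succeeds with probability at least $\Phi_H(v)\ge1-H(1-v)^{1/H}$.*

*Proof.* There are at most $|S|$ passes, each with $O(N)$ calls. Let the returned policy come from pass $t$, and put $x=x_t$. From any state outside $B_t$, including $s_0$, this policy stays outside $B_t$ with probability at least $1-x$. Every terminal state outside $B_t$ is a goal. So the policy succeeds with probability at least $(1-x)^H$.

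Now let $B$ be the final set, which contains $s_0$ and no goal. Every action at $\hat s_{t'}$ leads into $B_{t'}\subseteq B$ with probability at least $x_{t'}$, and $x_{t'}\ge x$ by Lemma 4.5. So every policy stays in $B$ for $H$ steps, and fails, with probability at least $x^H$. Hence $x\le(1-v)^{1/H}$, which gives the bound $\Phi_H(v)$. The last inequality is Bernoulli's. ∎

For fixed depth $H\ge2$, the best guarantee without exploration thus has failure probability between $(H-1-o(1))\eta^{1/H}$ and $H\eta^{1/H}$ as $\eta\to0$. Since $\Phi_H(v)\ge(v/H)^H$, its success probability is $\Theta(v^H)$ as $v\to0$. For fixed $v\in(0,1)$ and growing depth, it is $H^{-\Theta(H)}$.

## 5. Qualitative RL

For one event $X$, the function $P(X|\cdot)$ is monotone in a known order, which suggests binary search. But an agent that starts each episode at $s_0$ may not know how to reach the transition in the middle of the order. Moreover, different guesses about the value function make different events relevant, and each event has its own order. We overcome both difficulties by letting randomly drawn guesses test one another.

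Fix an odd $m\ge100$. A *batch* $D$ from a distribution $\rho$ on $I$ consists of $m^4$ independent samples, each a transition $i\sim\rho$ with a successor drawn from $P(\cdot|i)$. Each sample also carries an independent uniform tag in $[0,1]$.

Given an event $Y$, sort the batch by $\preceq_Y$, breaking ties by tags. A *window* is a run of $m^3$ consecutive samples. Its *score* is $1/m$ plus the fraction of its successors that lie in $Y$. Let $U_{D,Y}(i)$ be the minimum of 1 and the scores of those windows whose transitions $j$ all satisfy $i\preceq_Yj$. This function is nondecreasing along $\preceq_Y$.

**Lemma 5.1.** *Fix $Y$ and $\rho$, and put $\beta=2m^4e^{-2m}$.*

*(a) With probability at least $1-\beta$, $U_{D,Y}(i)\ge P(Y|i)$ for all $i\in I$.*

*(b) For an independent $i\sim\rho$, $\ \mathbb E\,(U_{D,Y}(i)-P(Y|i))_+\le4/m$.*

*Proof.* Condition on the transitions and tags. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the fraction in every window is within $1/m$ of that window's average of $P(Y|\cdot)$. This gives (a).

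For (b), give $i$ a tag and sort it together with the batch. Let $g_1\le\dots\le g_{m^4+1}$ be the sorted values of $P(Y|\cdot)$, and put $g_l=1$ for larger $l$. By exchangeability, the rank $k$ of $i$ is uniform and independent of these values. Telescoping gives
$$\mathbb E(g_{k+m^3}-g_k)\le m^3/(m^4+1)\le1/m.$$
On the event above, $U_{D,Y}(i)\le g_{k+m^3}+2/m$: use the window just after $i$, or the bound 1 if there is none. The complementary event contributes at most $\beta\le1/m$. ∎

To pass between events, take $X_1,\dots,X_m$ and let $\xi_t=2\cdot\mathbf 1_{X_t}-1$. For uniform signs $\sigma\in\{\pm1\}^m$, form the majority event
$$Y_\sigma=\Bigl\{s:\ \sum_{t=1}^m\sigma_t\xi_t(s)>0\Bigr\}.$$
At any state $s$, the last $m-1$ votes are independent fair signs. They tie with probability
$$\gamma=\binom{m-1}{(m-1)/2}2^{1-m}\ge\frac1{\sqrt{2m}},$$
and otherwise they decide the outcome. Hence $\Pr(s\in Y_\sigma\mid\sigma_1=1)=\frac{1-\gamma}2+\gamma\mathbf 1[s\in X_1]$. Averaging over $s\sim P(\cdot|i)$ gives
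$$P(X_1|i)=\frac1\gamma\Bigl(\mathbb E_\sigma\bigl[P(Y_\sigma|i)\,\big|\,\sigma_1=1\bigr]-\frac{1-\gamma}2\Bigr). \tag{3}$$

A *probe* is a pair $(X,\rho)$ of an event and a distribution on $I$. Suppose the agent has probes $(X_t,\rho_t)$ for $t=2,\dots,m$, with a batch $D_t$ from each $\rho_t$. For any event $X$, it can put $X$ in the place of $X_1$ and compute
$$\widehat U_X(i)=\frac1\gamma\Bigl(\mathbb E_\sigma\bigl[\min_{t\ge2}U_{D_t,Y_\sigma}(i)\,\big|\,\sigma_1=1\bigr]-\frac{1-\gamma}2\Bigr). \tag{4}$$
This bound is accurate on a fresh probe for which no data were collected.

**Lemma 5.2.** *Let the probes $(X_t,\rho_t)$, $1\le t\le m$, be independent and identically distributed.*

*(a) For each fixed $X$, with probability at least $1-e^{-m}$, $\widehat U_X(i)\ge P(X|i)$ for all $i\in I$.*

*(b) For $i\sim\rho_1$, $\ \mathbb E\,(\widehat U_{X_1}(i)-P(X_1|i))_+\le15/\sqrt m$.*

*Proof.* (a) Condition on the probes, and apply Lemma 5.1(a) to every $t\ge2$ and every $\sigma$. The total probability of failure is at most $m2^m\beta\le e^{-m}$, since $m\ge100$. Now compare (3) and (4).

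(b) For the analysis, also draw a batch $D_1$ from $\rho_1$, a fresh $i_t\sim\rho_t$ for each $t$, and a uniform $\sigma$. Write $g=P(Y_\sigma|\cdot)$ and $U_t=U_{D_t,Y_\sigma}$, and set
$$e_t=\bigl(U_t(i_t)-g(i_t)\bigr)_+,\qquad w_t=\bigl(\min_{t'\ne t}U_{t'}(i_t)-g(i_t)\bigr)_+.$$
Given the probes and $\sigma$, the event $Y_\sigma$ is fixed. So Lemma 5.1(b) gives $\mathbb Ee_t\le4/m$.

Sort the indices $t$ by increasing $g(i_t)$. If $t'$ comes just after $t$, then $U_{t'}(i_t)\le U_{t'}(i_{t'})$, and so
$$w_t\le g(i_{t'})-g(i_t)+e_{t'}.$$
For the last index, $w_t\le1-g(i_t)$. Summing gives $\sum_tw_t\le1+\sum_te_t$, whose expectation is at most 5.

The tuples $(X_t,\rho_t,D_t,i_t,\sigma_t)$ are independent and identically distributed, and $Y_\sigma$ is a symmetric function of them. Therefore $\mathbb Ew_1\le5/m$. Since $w_1\ge0$, it follows that $\mathbb E[w_1\mid\sigma_1=1]\le10/m$. By (3), (4) and convexity of the positive part, the quantity in (b) is at most $10/(m\gamma)\le15/\sqrt m$. ∎

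We next construct the guesses. Fix an integer $K\ge1$. A *staircase* for $X$ is a function $I\to\{0,1/K,\dots,1\}$ that is nondecreasing along $\preceq_X$. It is determined by $K$ upper sets of this order, so there are at most $(N+1)^K$ staircases for $X$.

A *candidate* $f$ is built backwards from $V_H=R_H$. For $h=H-1,\dots,0$ and $l=1,\dots,K$, put $X_{h,l}=\{s:V_{h+1}(s)\ge l/K\}$ and choose a staircase $u_{h,l}$ for $X_{h,l}$. Then set
$$Q_h(i)=R(i)+\frac1K\sum_{l=1}^Ku_{h,l}(i),\qquad V_h(s)=\max_aQ_h(s,a).$$
Let $\pi^f$ be greedy for $Q_h$ at step $h$, and let $\rho^f_h$ be the true distribution of its transition at that step. We add the superscript $f$ to the other objects when needed. The set $\mathcal C$ of candidates can be listed using the oracle alone, and $|\mathcal C|\le(N+1)^{HK^2}$.

**Lemma 5.3.** *(a) Some candidate $f^*$ has $u_{h,l}\le P(X_{h,l}|\cdot)$ for all $h,l$, and $V_0^*(s_0)-2H/K\le V_0(s_0)\le1$.*

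*(b) Every candidate $f$ satisfies*
$$V_0(s_0)-J(\pi^f)\le\frac1K\sum_{h,l}\mathbb E_{i\sim\rho_h^f}\bigl[u_{h,l}(i)-P(X_{h,l}|i)\bigr].$$

*Proof.* The function $\frac1K\sum_l\mathbf 1_{X_{h,l}}$ is at most $V_{h+1}$. It is at least $V_{h+1}-1/K$ wherever $V_{h+1}\le1$.

For (a), choose $u_{h,l}=\lfloor KP(X_{h,l}|\cdot)\rfloor/K$ at every stage. Backward induction gives $V^*_h-2(H-h)/K\le V_h\le V^*_h$.

For (b), the first observation gives
$$Q_h(i)-R(i)-\sum_sP(s|i)V_{h+1}(s)\le\frac1K\sum_l\bigl(u_{h,l}(i)-P(X_{h,l}|i)\bigr).$$
Average over $i\sim\rho_h^f$ and sum over $h$. Since $\pi^f$ is greedy, the left side telescopes to $V_0(s_0)-J(\pi^f)$. ∎

```
MAJORITY EXPLORATION(K, m, T)
1. give every candidate weight 1;  λ ← sqrt(8 ln|C| / T)
2. for τ = 1, ..., T
3.    ν_τ ← the normalized weights
4.    for t = 2, ..., m
5.       draw f from ν_τ, and h and l uniformly;  X_t ← X^f_{h,l}
6.       run π^f for m^4 episodes;  D_t ← their samples at step h
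7.    for each candidate f, with Û given by (4)
8.       if u^f_{h,l} ≤ Û_{X^f_{h,l}} on all of I, for all h and l
9.          then G_τ(f) ← min{1, V^f_0(s0)}  else G_τ(f) ← 0
10.      multiply the weight of f by exp(λ G_τ(f))
11. draw τ uniformly and f from ν_τ;  return π^f
```
*Figure 2. Majority Exploration Algorithm*

**Theorem 5.4.** *Let $0<\varepsilon\le1$. On every finite MDP with known nonnegative rewards, values $V_h^*\le1$ and a complete oracle, Majority Exploration with suitable parameters uses $O(H^{13}\varepsilon^{-14}\log N)$ episodes. It returns a policy $\pi$ with $\mathbb EJ(\pi)\ge V_0^*(s_0)-\varepsilon$.*

*Proof.* Take $K=\lceil8H/\varepsilon\rceil$ and $T=\lceil8\varepsilon^{-2}\ln|\mathcal C|\rceil$. Let $m$ be the least odd integer with $m\ge(60H/\varepsilon)^2$. The number of episodes is less than $Tm^5$, which is of the stated order.

In any round, every candidate satisfies
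$$J(\pi^f)\ge G_\tau(f)-\frac1K\sum_{h,l}\mathbb E_{i\sim\rho^f_h}\bigl(\widehat U_{X^f_{h,l}}(i)-P(X^f_{h,l}|i)\bigr)_+ .$$
If $f$ passes line 8, this follows from Lemma 5.3(b). Otherwise the right side is at most 0.

Condition on the earlier rounds, and average over the current data and an independent $f\sim\nu_\tau$. With uniform $h$ and $l$, the pair $(X^f_{h,l},\rho^f_h)$ is a fresh probe distributed like those of line 5. Lemma 5.2(b) therefore bounds the average of the subtracted term by $15H/\sqrt m\le\varepsilon/4$. Hence
$$\mathbb EJ(\pi)\ge\mathbb E\Bigl[\frac1T\sum_\tau\sum_f\nu_\tau(f)G_\tau(f)\Bigr]-\frac\varepsilon4. \tag{5}$$

For every sequence of gains in $[0,1]$, exponential weights with our $\lambda$ collect a total gain within $\sqrt{(T/2)\ln|\mathcal C|}$ of that of the best candidate (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). So the bracket in (5) is at least $\frac1T\sum_\tau G_\tau(f^*)-\varepsilon/4$.

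The $HK$ events of $f^*$ are fixed in advance. By Lemmas 5.2(a) and 5.3(a), $f^*$ fails line 8 in a given round with probability at most $HKe^{-m}\le\varepsilon/4$. Therefore
$$\mathbb EG_\tau(f^*)\ge V_0^*(s_0)-2H/K-\varepsilon/4\ge V_0^*(s_0)-\varepsilon/2.$$
Substituting into (5) completes the proof. ∎

**Corollary 5.5.** *Fix $H\ge2$ and $0<\varepsilon<1/4$. Under the assumptions of Theorem 5.4, the worst-case number of episodes needed for expected loss at most $\varepsilon$, over MDPs with at most $N$ transitions, is $\Theta(\log N)$.*

*Proof.* Theorem 5.4 gives the upper bound. For the lower bound, use the family of Theorem 4.4 with $c=1/2$ and $n=\lfloor(N-H-1)/H\rfloor$. As $\kappa\to0$, the success probability of the best route tends to 1, and those of the others tend to limits at most $3/4$. Since $t$ episodes contain $Ht$ samples, Lemma 4.1 forces $3^{Ht}\ge(1/4-\varepsilon)n$. ∎

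## 6. Conclusion

Even complete knowledge of stochastic dominance cannot replace exploration. In goal problems of fixed depth $H\ge2$, it turns a small failure probability $\eta$ into one of order $H\eta^{1/H}$ in the worst case. When late arrival is possible, it does not preserve near-certainty at all. Yet with known rewards and fixed horizon and accuracy, the same knowledge reduces the necessary exploration from linear to logarithmic in the size of the MDP.

The constant in the first result is determined only to lie between $H-1$ and $H$, and we have no planner matching Theorem 4.4. The exponents of $H$ and $1/\varepsilon$ in Theorem 5.4 have not been optimized, and its algorithm runs in time polynomial in $N$ only when $H$ and $\varepsilon$ are fixed.
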